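\documentclass[runningheads]{llncs}
\usepackage{times,amsmath,amssymb,booktabs,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Reg}{\mathcal R}
\newcommand{\WReg}{\overline{\mathcal R}}
\newcommand{\trho}{\tilde\rho}

\begin{document}
\title{Necessity and Optimal Decay of the L2 Regularization for the Policy
Gradient Multi Armed Bandit with Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Necessity and optimal decay of the L2 regularization}
\institute{}
\maketitle

\begin{abstract}
The $L2$ regularization of the softmax policy gradient for the Multi Armed
Bandit has been proposed as a remedy for a poor initial guess. We ask whether
the algorithm may need it whatever the initial guess, and how much of it. For
rewards with tails of index $p>1$ and no penalty, every fixed bounded sequence
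of learning rates gives an expected regret of order at least $T/\log^pT$. We
prove that a decaying penalty reduces this to $O(T^{1/p})$, for any number of
arms with distinct means. No deterministic schedule with bounded learning rates
does better, even if it is tuned to the means and to the horizon. When only a
finite variance is assumed, the optimal order $\sqrt T$ is reached by the
learning rate $\rho_t\sim\log t/\sqrt t$ and the penalty
$\gamma_t\sim\theta/(\sqrt t\log t)$ for every $\theta>1/4$, and for no
$\theta<1/4$.
\end{abstract}

\section{Introduction}

Policy gradient methods are a basic tool of Reinforcement Learning, and the
Multi Armed Bandit (MAB) is the simplest model in which to examine them
\cite[section 2.8]{SB}. Ani\c{t}a and Turinici \cite{AT24} added a $L2$ penalty
to the softmax policy gradient for the MAB. Assuming only that the rewards have
a finite second moment, they proved convergence when the coefficient $\gamma$ of
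the penalty is large. They also observed numerically that a decreasing
$\gamma_t$ helps when the initial guess is poor, and left the best decay open.

A poor initial guess can be avoided by starting from the uniform policy. This
suggests the following question: \emph{are there bandits on which the algorithm
cannot do without the penalty, wherever it starts, and how much penalty does it
then need?}

We show that such bandits exist within the hypothesis of \cite{AT24}. The update
is linear in the reward, so one early reward of size $\log T$ can lock the
policy on a wrong arm for $T$ steps, and the penalty is what erases it. For
rewards with tails of index $p$, learning rates $\rho_t\asymp t^{-\alpha}$ with
$\max(0,2-p)<\alpha<1$, and $\rho_t\gamma_t=\theta/t$ for large $t$, we find
that the expected regret is
\begin{equation}
T^{\max\{\alpha,\ 1-\alpha(p-1),\ 1-\theta p\}+o(1)}.
\label{eq:exponent}
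\end{equation}
The three exponents are the costs of exploration, of recent outliers and of
early outliers. The best order is exactly $T^{1/p}$, with no logarithmic factor,
and it remains the best among schedules that have no regularity at all.

The paper is organized as follows. After a review of related work, section
\ref{sec:notations} describes the algorithm and the reward models. Section
\ref{sec:theory} contains the lower and upper bounds. Section \ref{sec:examples}
identifies the optimal schedule and compares it with those used in earlier
experiments, and section \ref{sec:conclusion} discusses the scope of the
results.

\subsection{Brief literature review}

The algorithm without regularization is now well studied when the rewards have
light tails. Mei et al. proved convergence to the best arm for small
\cite{Mei23} and then for arbitrary \cite{Mei24} constant learning rates, and
Robertson et al. \cite{Rob25} removed the hypothesis of distinct means. Baudry
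et al. \cite{Bau25} showed that the expected regret can be logarithmic or
polynomial according to the size of the learning rate. For $k$ arms and small
learning rates, Lattimore \cite{Lat26a,Lat26b} obtained polylogarithmic bounds
and Jia and Ouyang \cite{JO26} logarithmic ones, in discrete time and for a
diffusion model. These results leave little room for a penalty to improve the
growth in $T$.

The closest work is the sequel \cite{AT26} of \cite{AT24}, which treats
$\gamma_t\to0$ under a second moment hypothesis. For distinct means and
Robbins--Monro learning rates it obtains convergence to the best arm, provided
that the probability of this arm stays bounded from below. For a constant
learning rate $\rho$ it gives a bound $O(\sqrt\rho)$ on the regret of the
averaged policy. Its authors point out that an exceptional reward could disturb
the optimization indefinitely. We quantify this effect, and obtain a sublinear
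regret of optimal order with no hypothesis on the trajectory.

Heavy tails are not an obstacle for all algorithms. With robust estimators of
the means, Bubeck, Cesa-Bianchi and Lugosi \cite{BCL} obtain a logarithmic
regret under a moment of order $p\in(1,2]$. The order $T^{1/p}$ appears in their
minimax lower bound, where the gaps between the means shrink with $T$. It also
appears in the upper bound of Vakili, Liu and Zhao \cite{VLZ} for forced
exploration with empirical means. Our lower bounds are of a different kind: the
gaps are fixed, and the obstruction comes from the policy gradient update.

Finally, several of our tools are borrowed. The conservation of the sum of the
preferences, their logarithmic lower bound and the positive drift of the best
preference are used in \cite{Bau25,Lat26b,JO26}. Lower bounds obtained by
locking the policy on a wrong arm appear in \cite{Bau25,Lat26a}. The noise is
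controlled with the inequalities of Burkholder \cite{Bur} and of Fuk and Nagaev
\cite{FN}.

\section{The $L2$ regularized policy gradient Multi Armed Bandit with heavy
tailed rewards}\label{sec:notations}

There are $k\ge2$ arms, whose mean rewards satisfy
\begin{equation}
q(1)>q(2)>\dots>q(k).
\label{eq:distinct}
\end{equation}
At time $t\ge0$ the preference vector $H_t\in\R^k$ defines the policy
$\Pi_t(a)=e^{H_t(a)}/\sum_be^{H_t(b)}$. The agent draws $A_t\sim\Pi_t$ and
receives $R_t=q(A_t)+\xi_t$. Given the past $\Fcal_t$ and $A_t=a$, the noise
$\xi_t$ has a centered law $\mu_a$. Let $\bar R_t$ be the average of
$R_0,\dots,R_{t-1}$, with $\bar R_0=0$, and let $(e_a)$ be the canonical basis.
The algorithm of \cite{AT24} is
\begin{equation}
H_{t+1}=(1-\lambda_t)H_t+\rho_tu_t,\qquad
u_t=(R_t-\bar R_t)(e_{A_t}-\Pi_t),\qquad\lambda_t=\rho_t\gamma_t .
\label{eq:algo}
\end{equation}
A \emph{schedule} is a deterministic sequence of nonnegative pairs
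$(\rho_t,\gamma_t)$. Unless stated otherwise $\lambda_t\le1$; the value
$\lambda_t=1$ erases the preferences. The initial guess $H_0$ is deterministic.
The mean of the coordinates of $H_t$ has no influence on the policies, so we may
suppose $\sum_aH_0(a)=0$, and then $\sum_aH_t(a)=0$ for all $t$. The expected
regret is
\begin{equation}
\Reg_T=\sum_{t<T}\E[q(1)-q(A_t)]\asymp\sum_{t<T}\Pbb(A_t\ne1),
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants.

We always assume that, for some $p>1$ and $K>0$,
\begin{equation}
\mu_a(|\xi|>x)\le Kx^{-p}\qquad\text{for all }x>0\text{ and all }a.
\label{eq:tail}
\end{equation}
The second moment hypothesis of \cite{AT24} implies \eqref{eq:tail} with $p=2$.
Our upper bounds use no other property of the noise. The lower bounds hold in
each of the following two models, and $\WReg_T$ may be read in either of them.
\begin{itemize}
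\item {\bf Student model.} Every $\mu_a$ is the Student law with $p$ degrees of
freedom, and $\WReg_T$ is the regret of this one bandit.
\item {\bf Moment model.} The means are fixed, and $\WReg_T$ is the supremum of
$\Reg_T$ over all centered laws with $\int|\xi|^pd\mu_a\le K$.
\end{itemize}
In both models there is $c_0>0$ such that, for each $z\ge1$, the model contains
a symmetric law $\mu^z$ with
\begin{equation}
\mu^z([x,2z])\ge c_0\,z^{1-p}/x\qquad\text{for }1\le x\le z.
\label{eq:muz}
\end{equation}
For the Student law this holds because $[x,2x]$ has a mass of order
$x^{-p}\ge z^{1-p}/x$. In the moment model take the symmetric law carried by
$\{0\}\cup\{1\le|\xi|\le z\}$ for which \eqref{eq:muz} is an equality. Its
moment of order $p$ is at most $2c_0p/(p-1)$, so
$c_0=\min(1,K)(p-1)/(2p)$ is suitable. ``With noise $\mu^z$'' means that
$\mu_a=\mu^z$ for all $a$.

We write $|\cdot|$ for the maximum norm, $\E_t$ for the expectation given
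$\Fcal_t$, and $\ell=\log T$. The distance of the policy from a Dirac mass is
measured by
\[
G_t=\E_t|e_{A_t}-\Pi_t|=\sum_a\Pi_t(a)(1-\Pi_t(a)).
\]
It satisfies
\begin{equation}
1-\max_b\Pi_t(b)\le G_t\le2(1-\Pi_t(a))\qquad\text{for every }a.
\label{eq:G}
\end{equation}
The baseline $\bar R_t$ does not contribute to the mean of the update, which is
\begin{equation}
f_t(a):=\E_tu_t(a)=\sum_b\Pi_t(a)\Pi_t(b)\,(q(a)-q(b)).
\label{eq:f}
\end{equation}
Positive constants $c,C$, and the meaning of ``$T$ large'', may depend on
$k,q,p,K,H_0$. They depend on the schedule only where one infinite schedule has
been fixed. They never depend on $T$ or on the choice of laws satisfying
\eqref{eq:tail}.

\section{Theoretical regret results}\label{sec:theory}

We first describe the states from which the algorithm cannot recover before a
given time $t<T$. For $s\le t$ set
\begin{equation}
D_s=\prod_{s\le j<t}(1-\lambda_j),\qquad X_s=D_sH_s,
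\label{eq:X}
\end{equation}
and for $s<t$ set $v_s=D_{s+1}\rho_s$. Thus $X_s$ is the part of $H_s$ that
survives the penalty until time $t$, and
\[
X_{s+1}=X_s+v_su_s,\qquad X_t=H_t .
\]
We say that the algorithm is \emph{trapped at time $s$} if
$|\sum_{j<s}R_j|\le T^2$ and there is an arm $b\ne1$ such that
$X_s(b)-X_s(a)\ge6\ell$ for all $a\ne b$.

\begin{lemma}\label{lemma:trap}
Let $T$ be large and $s\le t<T$. Suppose that $\rho_j\le\ell$ and
$\lambda_j\le1$ for $s\le j<t$. Then $\Pbb(A_t\ne1\,|\,\Fcal_s)\ge1/2$ on the
event that the algorithm is trapped at time $s$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the first $j\in[s,t]$ such that $X_j(b)-X_j(a)<5\ell$ for some
$a\ne b$, with $\sigma=t+1$ if there is none. Since $0\le D_j\le1$, we have
$1-\Pi_j(b)\le kT^{-5}$ for $s\le j<\sigma$. Given $\Fcal_s$, an arm other than
$b$ is therefore drawn at one of these times with probability at most $kT^{-4}$.
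By Markov's inequality, $\sum_{s\le j<t}|R_j|>T^2$ has conditional probability
at most $C/T$.

Outside these two events, for $s\le j<\min(\sigma,t)$ we have
$|R_j-\bar R_j|\le3T^2$, hence $|u_j|\le3kT^{-3}$. Consequently
$|X_{\min(\sigma,t)}-X_s|\le3k\ell T^{-2}<\ell/2$. This forces $\sigma=t+1$, and
so $A_t=b$.
\qed\end{proof}

\subsection{Absent or weak regularization}

Our first result bounds the regret from below in terms of the total amount of
regularization.

\begin{proposition}\label{prop:necessary}
Fix $H_0$ and a schedule with bounded $\rho_t$. Let $s$ be such that $\rho_s>0$;
the condition $\lambda_t\le1$ is required only for $t>s$. Then, for $T$ large:
\begin{enumerate}
\item we have
\begin{equation}
\WReg_T\ge\frac{c\,T}{\log^pT}\prod_{s<t<T}(1-\lambda_t)^p;
\label{eq:necessary}
\end{equation}
\item if $\gamma_t\equiv0$, or if all $\rho_t$ are positive and
$\sum_t\rho_t\gamma_t<\infty$, then $\WReg_T\ge cT/\log^pT$.
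\end{enumerate}
\end{proposition}
\begin{proof}
{\bf Item 1}: Let $D$ be the product in \eqref{eq:necessary}, which we may
suppose positive. Put $z=\Lambda\ell/D$, where $\Lambda$ is a large constant. If
$z>T$, the right hand side of \eqref{eq:necessary} is at most $c\Lambda^p$, and
it is enough to note that $\Reg_T\ge\Reg_1>0$. Otherwise take the noise $\mu^z$.

By Markov's inequality, $|H_s|+\sum_{j<s}|R_j|\le C$ with probability at least
$1/2$. On this event $\Pi_s(2)$ and $1-\Pi_s(2)$ are at least $c$. Hence, by
\eqref{eq:muz}, with probability at least $cz^{-p}$ this event occurs together
with $A_s=2$ and $\xi_s\in[z,2z]$. In that case, for $a\ne2$,
\[
H_{s+1}(2)-H_{s+1}(a)\ge c\rho_s(z-C)-C\ge6\ell/D
\]
if $\Lambda$ is large enough. The algorithm is then trapped at time $s+1$ for
every choice of $t\in(s,T)$. Lemma \ref{lemma:trap} gives
$\Reg_T\ge c(T-s-1)z^{-p}$.

\noindent{\bf Item 2}: In the first case the product equals $1$. In the second,
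choose $s$ so that $\sum_{t>s}\lambda_t\le1/2$; the product is then at least
$1/2$.
\qed\end{proof}

\begin{remark}\label{rem:entropy}
An entropy bonus cannot replace the $L2$ penalty. Add to $u_t$ the gradient in
$H$ of the entropy of the policy, with any bounded coefficient. For every arm
$b$ this gradient has norm at most $C\sqrt{1-\Pi_t(b)}$. It changes each of the
first $s+1$ updates by a bounded term, and it adds $O(\ell T^{-3/2})$ to the
displacement in lemma \ref{lemma:trap}. Proposition \ref{prop:necessary}
therefore remains true.
\end{remark}

\subsection{A lower bound for arbitrary schedules}

Early outliers can be erased, but the preferences must still be built from
samples. The next lemma says that they are built either from many samples of
small weight, or from samples whose weight is large enough to let an outlier
trap the algorithm.

\begin{lemma}\label{lemma:dichotomy}
Let $\delta\in(0,1]$. There are constants $\Lambda,c_1>0$, which may depend on
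$\delta$ but not on the schedule, such that the following holds for $T$ large.
Let $t<T$ and $z\in[1,T]$, take the noise $\mu^z$, and suppose that
$\rho_s\le\ell$ for $s<t$ and that
\begin{equation}
\Pbb(|H_t|\ge\delta\ell)\ge1/2 .
\label{eq:large}
\end{equation}
Then at least one of the following inequalities is true:
\[
\text{\rm(i)}\ \ \Pbb(A_t\ne1)\ge c_1z^{1-p},\qquad\qquad
\text{\rm(ii)}\ \sum_{s<t,\ v_s<\Lambda\ell/z}v_s\,\E G_s\ge c_1\ell .
\]
\end{lemma}
\begin{proof}
The $\xi_s$ are independent and identically distributed, so the averages of
$|\xi_s|$ form a reverse martingale. Doob's maximal inequality provides a
constant $B\ge|q|$ such that $\Pbb(\sup_s|\bar R_s|>B)\le1/4$. Put
$\Lambda=\max(4B,64)$. Let $\tau$ be the first $s\le t$ at which
$|X_s|\ge\delta\ell$ or $|\bar R_s|>B$, with $\tau=t$ if there is none.

By \eqref{eq:large}, $\Pbb(|X_\tau|\ge\delta\ell)\ge1/4$. On $\{s<\tau\}$ we
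have $\E_s|u_s|\le CG_s$. Therefore
\[
\delta\ell/4\le\E|X_\tau|\le|H_0|+C\sum_{s<t}v_s\,\E[G_s;\,s<\tau].
\]
For $T$ large the last sum is at least $2c_2\ell$, with a constant $c_2>0$. We
take $c_1\le c_2$ and suppose that (ii) fails. Then
\begin{equation}
\sum_{s<t,\ v_s\ge\Lambda\ell/z}v_s\,\E[G_s;\,s<\tau]\ge c_2\ell .
\label{eq:bigsteps}
\end{equation}

Consider an index $s$ of this sum and let $x=\Lambda\ell/v_s$, so that
$\Lambda\le x\le z$. If $s<\tau$ and $|\xi_s|\ge x$, then $R_s-\bar R_s$ has the
sign of $\xi_s$ and a modulus at least $x-2B\ge x/2$. We define an event
$E_s\subset\{s<\tau\}$ and an arm $b\ne1$ according to the value of $\Pi_s$.
\begin{itemize}
\item If $\Pi_s(a)\le3/4$ for all $a\ne1$, we require $A_s\ne1$ and
$\xi_s\in[x,2z]$, and we put $b=A_s$. Then
$u_s(b)-u_s(a)\ge\frac x2(1-\Pi_s(b))\ge x/8$ for all $a\ne b$.
\item If $\Pi_s(b)>3/4$ for some $b\ne1$, we require $A_s\ne b$ and
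$-\xi_s\in[x,2z]$. Then
$u_s(b)-u_s(a)\ge\frac x2(\Pi_s(b)-\Pi_s(a))\ge x/4$ for all $a\ne b$.
\end{itemize}
In both cases \eqref{eq:muz} and \eqref{eq:G} give, on $\{s<\tau\}$,
\begin{equation}
\Pbb(E_s\,|\,\Fcal_s)\ge\frac{G_s}2\cdot\frac{c_0z^{1-p}\,v_s}{\Lambda\ell}.
\label{eq:hazard}
\end{equation}
On $E_s$ we have
$X_{s+1}(b)-X_{s+1}(a)\ge\Lambda\ell/8-2\delta\ell\ge6\ell$ for all $a\ne b$, and
$|\sum_{j\le s}R_j|\le(B+2)T\le T^2$. So the algorithm is trapped at time $s+1$.
Moreover $|X_{s+1}|\ge3\ell$, hence $\tau=s+1$, and the events $E_s$ are
disjoint. Lemma \ref{lemma:trap}, \eqref{eq:hazard} and \eqref{eq:bigsteps}
yield
\[
\Pbb(A_t\ne1)\ge\frac12\sum_s\Pbb(E_s)\ge\frac{c_0c_2}{4\Lambda}\,z^{1-p},
\]
which is (i) if $c_1$ is small enough.
\qed\end{proof}

\begin{proposition}\label{prop:lower}
There is $c>0$ such that, for $T$ large, every schedule with $\rho_t\le\log T$
for $t<T$ satisfies
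\begin{equation}
\WReg_T\ge c\,T^{1/p}.
\end{equation}
The schedule is allowed to depend on $T$, $p$ and $q$.
\end{proposition}
\begin{proof}
Take $z=T^{1/p}$, the noise $\mu^z$ and $2\delta=1-1/p$, so that
$z^{1-p}=T^{-2\delta}=T^{1/p-1}$. If (ii) holds for some $t<T$, then
$\sum_{s<T}\E G_s\ge c_1z/\Lambda$, and we conclude by \eqref{eq:G} with $a=1$.

Otherwise (i) holds for each $t<T$ satisfying \eqref{eq:large}. For each of the
other $t$, with probability at least $1/2$ we have $|H_t|<\delta\ell$ and hence
$\Pi_t(2)\ge T^{-2\delta}/k$. Thus $\Pbb(A_t\ne1)\ge cT^{1/p-1}$ for all $t<T$,
and we sum over $t$.
\qed\end{proof}

\subsection{Exact rates for power decay of $\rho_t$ and $\gamma_t$}

We now fix a schedule with bounded $\rho_t$ and $\lambda_t<1$, such that
\begin{equation}
\rho_t\asymp\frac{\log^\beta(t+2)}{(t+2)^\alpha},\qquad
w_t:=\prod_{s<t}\frac1{1-\lambda_s}\asymp(t+1)^\theta,
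\label{eq:power}
\end{equation}
where
\begin{equation}
0\le\alpha<1,\qquad\alpha>2-p,\qquad\beta\in\R,\qquad\theta>0.
\label{eq:range}
\end{equation}
The condition on $w_t$ holds when $\rho_t\gamma_t=\theta/t+O(t^{-2})$.

\begin{proposition}\label{prop:rates}
Assume \eqref{eq:power} and \eqref{eq:range}, and denote $n_T=(\log T)/\rho_T$.
Then, as $T\to\infty$:
\begin{enumerate}
\item if $\theta p>\alpha(p-1)$, we have
\begin{equation}
\WReg_T\asymp n_T+T\,n_T^{1-p};
\label{eq:exact}
\end{equation}
\item for every $\theta>0$, $\WReg_T$ is given by \eqref{eq:exponent}.
\end{enumerate}
In both items the upper bound holds for $\Reg_T$, uniformly over all noise laws
satisfying \eqref{eq:tail}.
\end{proposition}
\begin{proof}
We will use an elementary fact. If $y_s\asymp s^\kappa\log^{\kappa'}(s+1)$ for
some real $\kappa,\kappa'$, then for every $\eta>0$
\begin{equation}
\max_{1\le s\le T}y_s+\sum_{1\le s\le T}\frac{y_s}s
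+\sum_{j:\,2^j\le2T}y_{2^j}\le C_\eta\,(T^\eta+y_T),
\label{eq:sums}
\end{equation}
and the term $T^\eta$ may be dropped when $\kappa>0$.

Put $\trho_s=w_{s+1}\rho_s$. Multiplying \eqref{eq:algo} by $w_{t+1}$ separates
a drift and a martingale:
\begin{equation}
w_tH_t=Y_t+M_t,\qquad Y_t=H_0+\sum_{s<t}\trho_sf_s,\qquad
M_t=\sum_{s<t}\trho_s(u_s-f_s).
\label{eq:decomposition}
\end{equation}
A star denotes a running maximum, as in $M_t^*=\max_{s\le t}|M_s|$. Fix
$\eta\in(0,\theta p)$ and let
\[
\varepsilon_T=n_T^{1-p}+T^{\eta-\theta p},
\]
which tends to zero because $n_T\ge c\ell$. Lemmas \ref{lemma:path} and
\ref{lemma:noise} below, whose proofs use only \eqref{eq:sums} and the notation
just introduced, show that
\begin{equation}
\sum_{s<T}\trho_s\,\E G_s\le Cw_T\ell\qquad(T\ge2),
\label{eq:meanactivity}
\end{equation}
and that, for some $\delta\in(0,1)$ and $T$ large,
\begin{equation}
\Pbb\Big(H_t(1)=\max_aH_t(a)\ge\delta\ell\ \text{ for all }t\in[T/2,T]\Big)
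\ge1-C\varepsilon_T .
\label{eq:leader}
\end{equation}

\noindent{\bf Upper bounds}: When arm $1$ has the largest preference,
$1-\Pi_t(1)\le G_t$ by \eqref{eq:G}. Also $\trho_t\asymp w_T\rho_T$ for
$t\in[T/2,T]$. So \eqref{eq:meanactivity} and \eqref{eq:leader} give
\begin{equation}
\sum_{T/2\le t<T}\Pbb(A_t\ne1)\le C\big(n_T+Tn_T^{1-p}+T^{1-\theta p+\eta}\big).
\label{eq:block}
\end{equation}
The right hand side is a sequence of the type considered in \eqref{eq:sums},
with $\kappa\ge\max\{\alpha,1-\alpha(p-1)\}\ge1/p>0$. Summing over dyadic blocks
shows that $\Reg_T$ obeys the same bound. In item 1 the third term is absorbed
by the second when $\eta$ is small. In item 2 we let $\eta\to0$.

\noindent{\bf Lower bounds}: Let $T$ be large and $t\in[T/2,T)$. By
\eqref{eq:leader}, hypothesis \eqref{eq:large} of lemma \ref{lemma:dichotomy}
holds with every noise $\mu^z$. The weights are $v_s=\trho_s/w_t$. By
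\eqref{eq:meanactivity} at the horizon $\lceil\chi T\rceil$, we can choose a
small constant $\chi>0$ such that
\begin{equation}
\sum_{s<\chi T}v_s\,\E G_s\le C\chi^\theta\ell\le c_1\ell/2 .
\label{eq:early}
\end{equation}
For the remaining indices $\chi T\le s<t$ we have $v_s\asymp\rho_T$.

Take first $z=1$. If (i) holds for all $t\in[T/2,T)$, then
$\Reg_T\ge cT\ge cn_T$. Otherwise (ii) holds for some $t$, and with
\eqref{eq:early} it gives $\sum_{s<T}\E G_s\ge c\ell/\rho_T$. Again
$\Reg_T\ge cn_T$, by \eqref{eq:G}.

Take next $z=C'n_T$, where the constant $C'$ is so large that
$v_s\ge\Lambda\ell/z$ for $\chi T\le s<t$. We have $1\le z\le T$ for $T$ large,
and \eqref{eq:early} excludes (ii). So (i) holds for all $t\in[T/2,T)$, and
$\Reg_T\ge cTn_T^{1-p}$.

Finally, proposition \ref{prop:necessary} with $s=0$ gives
$\WReg_T\ge cT^{1-\theta p}/\ell^p$. These three bounds complete both items.
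\qed\end{proof}

The first of the two lemmas holds path by path. It shows that the best arm takes
the lead as soon as the noise that survives the penalty is a small multiple of
$\log T$.

\begin{lemma}\label{lemma:path}
With the notation \eqref{eq:decomposition}:
\begin{enumerate}
\item for $T\ge2$ and $1\le t\le T$,
\begin{equation}
\sum_{s<t}\trho_sG_s\le C\,(w_T\ell+M^*_{t-1});
\label{eq:activity}
\end{equation}
\item there is $\delta\in(0,1)$ such that, for $T$ large, the inequality
$M_T^*\le\delta w_T\ell$ implies $H_t(1)=\max_aH_t(a)\ge\delta\ell$ for all
$t\in[T/2,T]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sequence $w_s$ is nondecreasing and $\rho_s$ is bounded, so
$\trho_s\le Cw_T$ and $|Y_{s+1}-Y_s|\le Cw_T$ for $s<T$.

\noindent{\bf Item 1}: Let $\Gamma=w_T\ell+M^*_{t-1}$. If $s<t$ and
$Y_s(a)\le-\Gamma$, then $H_s(a)\le-\ell$. Since $\max_bH_s(b)\ge0$, this gives
$\Pi_s(a)\le1/T$ and $|f_s(a)|\le C/T$. All such steps together move $Y(a)$ by
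at most $Cw_T$. Considering the last $s<t$ with $Y_s(a)>-\Gamma$, if there is
one, we obtain $Y_t(a)\ge-\Gamma-|H_0|-Cw_T$. The coordinates of $Y_t$ have sum
zero, so $|Y_t|\le C\Gamma$. By \eqref{eq:f} and \eqref{eq:distinct},
\[
\langle q,f_s\rangle=\sum_{a<b}\Pi_s(a)\Pi_s(b)(q(a)-q(b))^2\ge cG_s .
\]
Hence $c\sum_{s<t}\trho_sG_s\le\langle q,Y_t-H_0\rangle\le C\Gamma$.

\noindent{\bf Item 2}: Let $x=\delta w_T\ell$ and suppose $M_T^*\le x$. The
constants below do not depend on $\delta$. For $T$ large, depending on $\delta$,
we have $|H_0|\le x$ and $|Y_{s+1}-Y_s|\le x$. By \eqref{eq:f} the sequence
$Y_s(1)$ is nondecreasing, so $w_sH_s(1)\ge-2x$ for $s\le T$.

We first show that no other arm can rise far. Define
\[
\Phi_s=\sum_{a\ne1}(Y_s(a)+5x)_+,\qquad S_s=\{a\ne1:\ Y_{s+1}(a)>-5x\}.
\]
The terms of \eqref{eq:f} are antisymmetric in $(a,b)$, so for $s<T$
\[
\Phi_{s+1}-\Phi_s\le\trho_s\sum_{a\in S_s}f_s(a)
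=\trho_s\sum_{a\in S_s,\ b\notin S_s}\Pi_s(a)\Pi_s(b)(q(a)-q(b)).
\]
The terms with $b=1$ are negative. For $b\notin S_s\cup\{1\}$ we have
$w_sH_s(b)\le-3x$, hence $H_s(b)-H_s(1)\le-x/w_s\le-\delta\ell$ and
$\Pi_s(b)\le T^{-\delta}\Pi_s(1)$. It follows that
$\Phi_{s+1}-\Phi_s\le CT^{-\delta}\trho_sG_s$. By item 1 these bounds have a sum
at most $CT^{-\delta}w_T\ell$, which is at most $x$ for $T$ large. Since
$\Phi_0\le6(k-1)x$, we obtain
\begin{equation}
w_sH_s(a)\le6kx\qquad\text{for all }a\ne1,\ s\le T.
\label{eq:ceiling}
\end{equation}

Suppose now that $Y_t(1)\le8kx$ for some $t\in[T/2,T]$. By monotonicity the same
holds at all times $s\in[T/4,T/2)$. At these times the coordinates of $w_sH_s$
are at most $9kx$ and have sum zero, and $w_s\ge cw_T$. Thus
$|H_s|\le C_1\delta\ell$ for a constant $C_1$, and $G_s\ge T^{-2C_1\delta}/k$ by
\eqref{eq:G}. Item 1 then gives $T^{1-2C_1\delta}\rho_T\le C\ell$. We choose
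$\delta$ with $2C_1\delta<1-\alpha$, so that this is false for $T$ large.
Therefore $w_tH_t(1)>7kx$ for all $t\in[T/2,T]$, and \eqref{eq:ceiling}
concludes the proof.
\qed\end{proof}

\begin{lemma}\label{lemma:noise}
Estimate \eqref{eq:meanactivity} holds. Moreover, for each $\delta\in(0,1)$
there is $C$, depending also on $\delta$ and $\eta$, such that
\begin{equation}
\Pbb(M_T^*>\delta w_T\ell)\le C\varepsilon_T .
\label{eq:deviation}
\end{equation}
\end{lemma}
\begin{proof}
Let $\zeta_s$ be the average of $\xi_0,\dots,\xi_{s-1}$, with $\zeta_0=0$, so
that $|\bar R_s-\zeta_s|\le|q|$. We write $M=U+Z$, where
\[
Z_t=-\sum_{s<t}\trho_s\zeta_s(e_{A_s}-\Pi_s)
\]
collects the noise of the baseline. Both $U$ and $Z$ are martingales. The
increments $d_s=U_{s+1}-U_s$ satisfy
\[
|d_s|\le\trho_s(C+|\xi_s|)(1-\Pi_s(A_s))+C\trho_sG_s .
\]
Fix $r$ with $1<r<\min(p,2)$. Conditioning on $A_s$ and using \eqref{eq:tail},
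we get
\begin{equation}
\E_s|d_s|^r\le C\trho_s^{\,r}G_s,\qquad
\Pbb(|d_s|>y\,|\,\Fcal_s)\le C(\trho_s/y)^pG_s\quad(y>0).
\label{eq:increments}
\end{equation}

\noindent{\bf The baseline}: Let $1<m<p$ and $\bar m=\min(m,2)$. Inequality
\eqref{eq:burkholder} of the appendix, applied to the martingale $s\zeta_s$,
gives $\|\zeta_s\|_m^{\bar m}\le Cs^{1-\bar m}$. We apply it next to $Z$ and use
\eqref{eq:sums}. For every $\eta'>0$,
\[
\|Z_T^*\|_m^{\bar m}\le C\sum_{1\le s<T}\trho_s^{\,\bar m}s^{1-\bar m}
\le C\big(T^{\eta'}+(w_T\rho_T)^{\bar m}T^{2-\bar m}\big).
\]
For $m$ close to $p$ and $\eta'$ small this yields
\begin{equation}
\E\Big[\Big(\frac{Z_T^*}{w_T\ell}\Big)^m\Big]
\le C\big(T^{(\eta'-\theta)m}+n_T^{-m}\,T^{(2-m)_+}\big)\le C\varepsilon_T .
\label{eq:baseline}
\end{equation}
Indeed, the second term is at most $Cn_T^{1-p}$ when
$T^{(2-m)_+}\le Cn_T^{m+1-p}$. If $p>2$ this holds for $m\ge\max(2,p-1)$. If
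$p\le2$ it holds for $m$ close to $p$, because $n_T=T^{\alpha+o(1)}$ and
$\alpha>2-p$. In particular $\E Z_T^*\le Cw_T\ell$.

\noindent{\bf Estimate \eqref{eq:meanactivity}}: Let
$\Sigma=\sum_{s<T}\trho_s\E G_s$, a finite number. By \eqref{eq:burkholder} and
\eqref{eq:increments}, $\E U_T^*\le C(w_T^{r-1}\Sigma)^{1/r}$. Taking
expectations in \eqref{eq:activity} gives
$\Sigma/w_T\le C\ell+C(\Sigma/w_T)^{1/r}$. Since $r>1$, we conclude that
$\Sigma\le Cw_T\ell$.

\noindent{\bf Estimate \eqref{eq:deviation}}: Let $x=\delta w_T\ell/2$. By
\eqref{eq:baseline}, $\Pbb(Z_T^*>x)\le C\varepsilon_T$. If $M_T^*>2x$ and
$Z_T^*\le x$, there is a first $t\le T$ with $|U_t|>x$, and then
$M_{t-1}^*\le2x$. Let $\trho_{\max}=\max_{s<T}\trho_s$. By \eqref{eq:increments}
and \eqref{eq:activity},
\[
\sum_{s<t}\E_s|d_s|^r\le C\trho_{\max}^{\,r-1}\,w_T\ell=:\bar V .
\]
We apply lemma \ref{lemma:fn} of the appendix to each coordinate of $U$ and of
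$-U$, with $y=x(r-1)/p$. With \eqref{eq:increments} it gives
\begin{equation}
\Pbb(M_T^*>2x,\ Z_T^*\le x)\le\frac C{(w_T\ell)^p}
\Big(\sum_{s<T}\trho_s^{\,p}\,\E G_s+\trho_{\max}^{\,p}\Big).
\label{eq:fnapplied}
\end{equation}
By \eqref{eq:sums}, $\trho_{\max}^{\,p}\le C(T^\eta+w_T^p\rho_T^p)$. For the sum
we use \eqref{eq:meanactivity} on each block $2^{j-1}\le s<2^j$, and then
\eqref{eq:sums}:
\begin{equation}
\sum_{s<T}\trho_s^{\,p}\,\E G_s
\le C+C\sum_{j:\,2^j\le2T}j\,w_{2^j}\,\trho_{2^j}^{\,p-1}
\le C\big(T^\eta+w_T^p\rho_T^{p-1}\ell\big).
\label{eq:dyadic}
\end{equation}
So \eqref{eq:fnapplied} is at most
$C(T^{\eta-\theta p}+n_T^{1-p}+n_T^{-p})\le C\varepsilon_T$.
\qed\end{proof}

\section{The optimal schedule and earlier choices}\label{sec:examples}

The two terms of \eqref{eq:exact} are balanced when $n_T\asymp T^{1/p}$. This
leads to the schedule
\begin{equation}
\rho_t=\frac{\log(t+2)}{(t+2)^{1/p}},\qquad
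\gamma_t=\frac{\theta}{(t+1+\theta)\,\rho_t},
\label{eq:optimal}
\end{equation}
which uses neither the means, nor $K$, nor the horizon.

\begin{corollary}\label{cor:optimal}
Let $\theta_p=(p-1)/p^2$, so that $\theta_2=1/4$.
\begin{enumerate}
\item If $\theta>\theta_p$, the schedule \eqref{eq:optimal} gives
$\Reg_T\le CT^{1/p}$ for all noise laws satisfying \eqref{eq:tail}.
\item If a fixed schedule with bounded positive $\rho_t$ and $\lambda_t<1$ gives
$\WReg_T=O(T^{1/p})$, then
$\prod_{t<T}(1-\lambda_t)^{-1}\ge cT^{\theta_p}/\log T$ for $T$ large.
\item Among the schedules of proposition \ref{prop:rates} with
$\theta>\theta_p$, only those with $\alpha=1/p$ and $\beta=1$ give
$\WReg_T=O(T^{1/p})$.
\end{enumerate}
\end{corollary}
\begin{proof}
The schedule \eqref{eq:optimal} satisfies \eqref{eq:power} and \eqref{eq:range},
since $p+1/p>2$. For $\alpha=1/p$ the condition $\theta p>\alpha(p-1)$ reads
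$\theta>\theta_p$, so item 1 follows from proposition \ref{prop:rates}. Item 2
follows from \eqref{eq:necessary} with $s=0$. In item 3, \eqref{eq:exponent}
forces $\alpha=1/p$, and then \eqref{eq:exact} forces $n_T\asymp T^{1/p}$.
\qed\end{proof}

\begin{remark}
If $\theta>1/p$, the schedule \eqref{eq:optimal} gives
$\Reg_T\le C(T^{1/p}+|H_0|^{1/\theta})$ with $C$ independent of $H_0$. Indeed,
$H_0$ enters the upper bound only through the condition $|H_0|\le x$ in lemma
\ref{lemma:path} and through a term $C|H_0|$ in \eqref{eq:activity} and
\eqref{eq:meanactivity}. As $\theta>\alpha$, this term adds
$C|H_0|(w_T\rho_T)^{p-1}$ to \eqref{eq:dyadic}. Hence \eqref{eq:block} holds with
constants independent of $H_0$ as soon as $w_T\ge|H_0|$. The earlier blocks
contain $O(1+|H_0|^{1/\theta})$ steps.
\end{remark}

Table \ref{tab:schedules} compares \eqref{eq:optimal} with schedules tested in
\cite{AT24,AT26}. Its entries are consequences of propositions
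\ref{prop:necessary} and \ref{prop:rates}; we report no simulations. They do not
conflict with the good performance observed in those works for Gaussian rewards
over $2000$ steps.

\begin{table}
\centering
\caption{Order of the regret in the Student model and in the moment model.}
\label{tab:schedules}
\begin{tabular}{@{}l@{\quad}l@{\quad}l@{}}
\toprule
Learning rate & Regularization & $\WReg_T$\\
\midrule
bounded, positive & none & $\ge cT/\log^pT$\\
$1/(1+0.05t)$ & $\gamma_t=10/(1+0.2t)$, as in \cite{AT24} & $\ge cT/\log^pT$\\
constant $\rho<1/\gamma_0$ & $\gamma_t=\gamma_0/(1+0.2t)$, as in \cite{AT26}
 & $\asymp T/\log^{p-1}T$ if $p>2$\\
as in \eqref{eq:optimal} & $0<\theta<\theta_p$ & $T^{1-\theta p+o(1)}$\\
$(t+2)^{-1/p}$ & $\theta>\theta_p$ & $\asymp T^{1/p}\log T$\\
as in \eqref{eq:optimal} & $\theta>\theta_p$ & $\asymp T^{1/p}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Summary and discussion}\label{sec:conclusion}

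We asked whether the $L2$ penalty can be necessary for the policy gradient MAB
regardless of the initial guess. It is necessary when the rewards have
polynomial tails, of any index. Without it the regret is linear up to a
logarithmic factor (proposition \ref{prop:necessary}), and an entropy bonus does
not change this (remark \ref{rem:entropy}). With it the best regret is of order
$T^{1/p}$ (propositions \ref{prop:lower} and \ref{prop:rates}), which in the
Student model is the order of the largest of $T$ rewards. For $p=2$, corollary
\ref{cor:optimal} answers the question of the optimal decay raised in
\cite{AT24}, in the sense of the worst regret under the moment hypothesis of
that paper.

Proposition \ref{prop:necessary} concerns schedules chosen without knowledge of
the horizon, whereas proposition \ref{prop:lower} also covers schedules tuned to
it. Both are statements about the update \eqref{eq:algo} with deterministic
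coefficients. They do not apply to clipped rewards or to a penalty that reacts
to the observations.

Some questions remain open. The lower bounds of propositions
\ref{prop:necessary} and \ref{prop:lower} need only a unique best arm, but our
upper bound uses distinct means in \eqref{eq:activity}, and we have not tracked
its dependence on the gaps or on $k$. At the threshold $\theta=\theta_p$ we
determine the regret only up to a factor $T^{o(1)}$.

\appendix
\section{Appendix}

Let $N_t=\sum_{s<t}d_s$ be a real martingale and let $\|\cdot\|_m$ be the $L^m$
norm. For $m>1$, the inequalities of Burkholder and Doob \cite{Bur} state that
$\|N_T^*\|_m\le C_m\|(\sum_{s<T}d_s^2)^{1/2}\|_m$. By subadditivity of
$x\mapsto x^{m/2}$ when $m\le2$, and by Minkowski's inequality when $m\ge2$,
this implies
\begin{equation}
\|N_T^*\|_m^{\bar m}\le C_m\sum_{s<T}\|d_s\|_m^{\bar m},\qquad\bar m=\min(m,2).
\label{eq:burkholder}
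\end{equation}
For vectors we apply it to each coordinate. We also use a martingale form of the
Fuk--Nagaev inequality \cite{FN}. Its standard proof, by the exponential
supermartingale method of \cite{Fre}, is included for the reader's convenience.

\begin{lemma}\label{lemma:fn}
Let $1<r\le2$ and $V_t=\sum_{s<t}\E_s|d_s|^r$. For all $x,y,\bar V>0$,
\[
\Pbb\big(N_t\ge x\text{ and }V_t\le\bar V\text{ for some }t\le T\big)
\le\sum_{s<T}\Pbb(d_s>y)+\Big(\frac{e\bar V}{xy^{r-1}}\Big)^{x/y}.
\]
\end{lemma}
\begin{proof}
For $h>0$ and $d\le y$ we have $e^{hd}\le1+hd+(e^{hy}-1)|d/y|^r$. When
$|d|\le y$ this follows from the power series, and when $d<-y$ from
$e^{hd}-1-hd\le h|d|$. Since $\E_s\min(d_s,y)\le0$ and $|\min(d_s,y)|\le|d_s|$,
the process
\[
\exp\Big(h\sum_{s<t}\min(d_s,y)-(e^{hy}-1)y^{-r}V_t\Big)
\]
is a supermartingale starting from $1$. Choose $h$ with
$e^{hy}-1=xy^{r-1}/\bar V$. If the event in the statement occurs and all $d_s$
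are at most $y$, this process reaches $e^{hx-x/y}$. The probability of that is
at most $e^{x/y}(1+xy^{r-1}/\bar V)^{-x/y}$.
\qed\end{proof}

\end{document}
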